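\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\R{\mathbb R}
\newcommand\YY{\mathcal Y}
\newcommand\WW{\mathcal W}
\newcommand\NN{\mathcal N}
\newcommand\opA{\mathtt A}
\newcommand\opB{\mathtt B}
\newcommand\opE{\mathtt E}
\newcommand\opH{\mathtt H}
\newcommand\opI{\mathtt I}
\newcommand\opK{\mathtt K}
\newcommand\opS{\mathtt S}
\newcommand\opT{\mathtt T}
\newcommand\Xad{X_{\mathrm{ad}}}
\newcommand\Uad{U_{\mathrm{ad}}}
\newcommand\weakly{\rightharpoonup}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Inverse optimal control: a short proof of C-stationarity}
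\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering the weights in the objective of an optimal control problem leads to a
bilevel program which is nonsmooth when the controls are subject to bounds.
Mehlitz and Wachsmuth proved that its local minimizers are C-stationary. We give
a short and elementary proof of their theorem. A small multiple of the upper
level objective is added to the lower level objective, and the multipliers are
read off from the resulting change of the optimal control. The conditions of
Clarke type all follow from the fact that the projection onto an interval has
slopes between zero and one. In a separate final section, we vary these slopes to
obtain M-stationarity, which Mehlitz and Wachsmuth left open.
\end{abstract}

\section{Where do the multipliers come from?}

In inverse optimal control, an upper level decision maker selects parameters of
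a lower level optimal control problem so that its solution fits given
observations. If the lower level has control constraints, its solution need not
be differentiable with respect to the parameters. Moreover, the usual
single-level reformulations violate Robinson's constraint qualification. The
multipliers in a necessary optimality condition therefore have to be constructed
by other means.

For lower level objectives containing a weighted sum of finitely many convex
functionals, Mehlitz and Wachsmuth \cite[Theorem~4.13]{MW} showed that all local
minimizers are Clarke-stationary (C-stationary). Results for related classes are
found in \cite{DHMW,HW19}, and an abstract treatment is given in \cite{Harder}.
The proof in \cite{MW} rests on nine auxiliary results. It derives Lipschitz
estimates for the lower level solutions and multipliers, expands the optimal
value function, and extends it by Whitney's theorem. It then relaxes the optimal
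value constraint, establishes existence and convergence of solutions of the
relaxed nonconvex problems, and applies the Karush--Kuhn--Tucker (KKT) theorem in
Banach spaces. Finally, the multipliers are estimated, and three pointwise
conditions are verified by three different limit arguments. More recent
C-stationarity results assume bounded multipliers \cite{YW} or, in finite
dimensions, constraint qualifications \cite{BZZ}.

We work instead with the optimal value $\varphi_t$ of the lower level problem
after $t$ times the upper level objective has been added to its cost. The
quotient $(\varphi_t-\varphi_0)/t$ is a differentiable function of finitely many
variables, and we minimize it over a compact set. The only problems solved in
function space are then strongly convex, so that their solutions satisfy a
projection formula. One monotonicity inequality provides the only bound we need,
and the secant slopes of the projection yield the three pointwise conditions at
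once. No constraint qualification, KKT theorem, extension theorem, or Lipschitz
estimate with respect to the parameters is used.

The quotient itself is known. It is the penalized optimal value reformulation
with the lower level variable minimized out, and it underlies equilibrium
propagation \cite{SB}. Kwon et al.\ \cite{KKWN} use it to approximate the
gradient of the reduced objective in finite dimensions under strict
complementarity. Mefo Kue, Mehlitz, and Raasch
\cite[Propositions~4.4 and~4.5]{KMR} use it in an algorithm for inverse optimal
control and prove counterparts of our Lemma~\ref{lem:lower} for a quadratic lower
level. The idea of comparing two controls at the same parameter and rescaling
their difference comes from \cite{DHMW,MW}, and weak-$\star$ limits of slopes are
familiar from the control of nonsmooth equations, see e.g.\ \cite{CCMW}. Our
contribution is to combine these devices into a proof which avoids the machinery
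listed above.

Section~\ref{sec:C} contains the complete proof. Section~\ref{sec:M} is a
supplement which answers the question on Mordukhovich-stationarity
(M-stationarity) raised in \cite[Remark~4.14]{MW}.

\section{Notation and preliminaries}

We write $|\cdot|$ and $x\cdot z$ for the Euclidean norm and inner product, and
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for those of $L^2(\Omega)$, which is
identified with its dual. Dual spaces and adjoint operators carry a star. The
characteristic function of a set $M$ is $\chi_M$. Subsets of $\Omega$ such as
$\{u>u_a\}$ and pointwise relations are understood up to null sets.

Let $X\subset\R^n$ be closed. A vector $z$ is a \emph{regular normal} to $X$ at
$x\in X$ if $z\cdot(\tilde x-x)\le o(|\tilde x-x|)$ as $\tilde x\to x$ in $X$.
The (limiting) \emph{normal cone} $\NN_X(\bar x)$ consists of all limits of
regular normals at points $x_k\to\bar x$. If $X$ is convex, letting $\tilde x$
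approach $x$ along segments shows that the $o$-term can be dropped. In this case,
we recover the cone of convex analysis used in \cite{MW}, namely
\begin{equation}\label{eq:cone}
 \NN_X(\bar x)=\{z\in\R^n\,|\,\forall x\in X\colon\ z\cdot(x-\bar x)\le0\}.
\end{equation}

Let $U\subset L^2(\Omega)$ be nonempty, closed, and convex with metric projection
$P$. Recall that a Fr\'echet differentiable functional
$f\colon L^2(\Omega)\to\R$ which is strongly convex with modulus $\sigma>0$ has a
unique minimizer $u$ over $U$. It is characterized by either of the conditions
\begin{equation}\label{eq:VI}
 \forall\tilde u\in U\colon\ \langle\nabla f(u),\tilde u-u\rangle\ge0,
 \qquad\qquad
 u=P\bigl(u-\sigma^{-1}\nabla f(u)\bigr).
\end{equation}

\section{C-stationarity in inverse optimal control}\label{sec:C}

Let $\Omega\subset\R^d$ be a bounded domain. Given $x\in\R^n_+$, we denote by
$\Psi(x)\subset\YY\times L^2(\Omega)$ the solution set of
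\begin{equation}\label{eq:P}\tag{P$(x)$}
 \begin{aligned}
  x\cdot j(y)+\tfrac\sigma2\|u\|^2&\,\to\,\min_{y,u}\\
  \opA y-\opB u&\,=\,0\\
  u&\,\in\,\Uad.
 \end{aligned}
\end{equation}
The inverse optimal control problem reads
\begin{equation}\label{eq:IOC}\tag{IOC}
 \begin{aligned}
  F(x,y,u)&\,\to\,\min_{x,y,u}\\
  x&\,\in\,\Xad\\
  (y,u)&\,\in\,\Psi(x).
 \end{aligned}
\end{equation}
The following hypotheses hold throughout. They are those of
\cite[Assumption~4.1]{MW}, except that we do not need reflexivity of $\YY$ and
$\WW$ or nonnegativity of $j$.

\begin{assumption}\label{ass}
The operator $\opA\colon\YY\to\WW$ is an isomorphism of Banach spaces,
$\opB\colon L^2(\Omega)\to\WW$ is linear and compact, and $\sigma>0$. The
functional $F\colon\R^n\times\YY\times L^2(\Omega)\to\R$ is convex and of class
$C^1$, and $j\colon\YY\to\R^n$ is of class $C^2$ with convex components. The set
$\Xad\subset\R^n_+$ is nonempty and compact. The bounds
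$u_a,u_b\colon\Omega\to[-\infty,\infty]$ are measurable, and
$\Uad:=\{u\in L^2(\Omega)\,|\,u_a\le u\le u_b\}$ is nonempty.
\end{assumption}

We eliminate the state by means of the compact operator $\opS:=\opA^{-1}\opB$ and
set $G(x,u):=F(x,\opS u,u)$. The projection onto $\Uad$ is
$P(q)=\max(u_a,\min(q,u_b))$.

\subsection{The perturbed lower level problem}

For $t\ge0$, consider the $C^1$-functional on $\R^n\times L^2(\Omega)$ given by
\[
 f_t(x,u):=x\cdot j(\opS u)+\tfrac\sigma2\|u\|^2+t\,G(x,u).
\]
If $x\in\Xad$, then $f_t(x,\cdot)$ is strongly convex with modulus $\sigma$. Let
$\psi_t(x)$ be its minimizer over $\Uad$ and $\varphi_t(x)$ its minimal value. In
particular, $\Psi(x)=\{(\opS\psi_0(x),\psi_0(x))\}$. The last part of the next
lemma is a form of Danskin's theorem \cite{Danskin}.

\begin{lemma}\label{lem:lower}
The map $(t,x)\mapsto\psi_t(x)$ is continuous on $[0,\infty)\times\Xad$. For all
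$t\ge0$ and $x\in\Xad$, we have
\begin{equation}\label{eq:bound}
 \sigma\|\psi_t(x)-\psi_0(x)\|\le t\,\|\nabla_uG(x,\psi_0(x))\|
\end{equation}
and, as $\tilde x\to x$ in $\Xad$,
\begin{equation}\label{eq:envelope}
 \varphi_t(\tilde x)-\varphi_t(x)
 =\nabla_xf_t(x,\psi_t(x))\cdot(\tilde x-x)+o(|\tilde x-x|).
\end{equation}
\end{lemma}

\begin{proof}
Let $u:=\psi_t(x)$ and $\tilde u:=\psi_s(\tilde x)$. Strong convexity and the
variational inequalities \eqref{eq:VI} for $u$ and $\tilde u$ give
\[
 \sigma\|u-\tilde u\|^2
 \le\langle\nabla_uf_s(\tilde x,u)-\nabla_uf_s(\tilde x,\tilde u),u-\tilde u\rangle
 \le\langle\nabla_uf_s(\tilde x,u)-\nabla_uf_t(x,u),u-\tilde u\rangle.
\]
Hence $\sigma\|u-\tilde u\|\le\|\nabla_uf_s(\tilde x,u)-\nabla_uf_t(x,u)\|$.
Letting $(s,\tilde x)\to(t,x)$ proves continuity, and the case $t=0$,
$\tilde x=x$ is \eqref{eq:bound}. For $s=t$, optimality yields
\[
 f_t(\tilde x,\tilde u)-f_t(x,\tilde u)
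 \le\varphi_t(\tilde x)-\varphi_t(x)
 \le f_t(\tilde x,u)-f_t(x,u).
\]
Since $\tilde u\to u$ as $\tilde x\to x$, the mean value theorem shows that both
bounds are of the form $\nabla_xf_t(x,u)\cdot(\tilde x-x)+o(|\tilde x-x|)$.
\end{proof}

\subsection{The difference quotient of optimal values and its minimizers}

For $t>0$, set $h_t:=(\varphi_t-\varphi_0)/t$. From
$\varphi_0(x)\le f_0(x,\psi_t(x))$ and $\varphi_t(x)\le f_t(x,\psi_0(x))$, we get
\begin{equation}\label{eq:sandwich}
 \forall x\in\Xad\colon\quad G(x,\psi_t(x))\le h_t(x)\le G(x,\psi_0(x)).
\end{equation}
Thus $h_t$ approximates the reduced upper level objective. Unlike the latter, it
is always differentiable in the sense of \eqref{eq:envelope}.

\begin{lemma}\label{lem:approx}
Let $\bar x$ be a strict local minimizer of $x\mapsto G(x,\psi_0(x))$ on $\Xad$.
Then there are $t_k\downarrow0$ and $x_k\to\bar x$ in $\Xad$ such that, with
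$u_k:=\psi_{t_k}(x_k)$ and $v_k:=\psi_0(x_k)$, the vector
\[
 z_k:=-\nabla_xG(x_k,u_k)-\frac{j(\opS u_k)-j(\opS v_k)}{t_k}
\]
is a regular normal to $\Xad$ at $x_k$.
\end{lemma}

\begin{proof}
Choose a closed ball $D$ around $\bar x$ such that $\bar x$ is the only minimizer
of $G(\cdot,\psi_0(\cdot))$ on $\Xad\cap D$. Let $t_k\downarrow0$, and let $x_k$
minimize the continuous function $h_{t_k}$ on this compact set. By
\eqref{eq:sandwich},
\[
 G(x_k,\psi_{t_k}(x_k))\le h_{t_k}(x_k)\le h_{t_k}(\bar x)
 \le G(\bar x,\psi_0(\bar x)).
\]
By continuity, each accumulation point of $\{x_k\}$ minimizes
$G(\cdot,\psi_0(\cdot))$ on $\Xad\cap D$, so $x_k\to\bar x$. After dropping
finitely many terms, $x_k$ is interior to $D$. Then \eqref{eq:envelope} gives
\[
 0\le h_{t_k}(x)-h_{t_k}(x_k)=-z_k\cdot(x-x_k)+o(|x-x_k|)
\]
as $x\to x_k$ in $\Xad$.
\end{proof}

\subsection{Derivation of the C-stationarity system}

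We use the stationarity notion of \cite[Definition~4.10]{MW}.

\begin{definition}\label{def:C}
A feasible point $(\bar x,\bar y,\bar u)$ of \eqref{eq:IOC} is
\emph{C-stationary} if there are $\bar z\in\R^n$, $\bar\mu\in\YY$,
$\bar p,\bar\rho\in\WW^\star$, and $\bar\lambda,\bar w,\bar\xi\in L^2(\Omega)$
with
\begin{subequations}\label{eq:C}
\begin{align}
 0&=\opA\bar\mu-\opB\bar w,\label{C:mu}\\
 0&=F'_x(\bar x,\bar y,\bar u)+\bar z+j'(\bar y)\bar\mu,\label{C:z}\\
 0&=F'_y(\bar x,\bar y,\bar u)+\opA^\star\bar\rho
      +j''(\bar y)(\bar\mu)^\star\bar x,\label{C:rho}\\
 0&=F'_u(\bar x,\bar y,\bar u)+\sigma\bar w-\opB^\star\bar\rho+\bar\xi,
      \label{C:xi}\\
 0&=j'(\bar y)^\star\bar x+\opA^\star\bar p,\label{C:p}\\
 0&=\sigma\bar u-\opB^\star\bar p+\bar\lambda,\label{C:lambda}\\
 \bar z&\in\NN_{\Xad}(\bar x),\label{C:normal}\\
 \bar\lambda&\ge0\ \text{ on }\{\bar u>u_a\},\qquad
 \bar\lambda\le0\ \text{ on }\{\bar u<u_b\},\label{C:lower}\\
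 \bar\xi&=0\ \text{ on }\{u_a<\bar u<u_b\},\qquad
 \bar w=0\ \text{ on }\{\bar\lambda\ne0\},\qquad
 \bar\xi\bar w\ge0\ \text{ on }\Omega.\label{C:signs}
\end{align}
\end{subequations}
\end{definition}

Once $\bar w$ is chosen, equations \eqref{C:mu}--\eqref{C:lambda} simply define
$\bar\mu,\bar z,\bar\rho,\bar\xi,\bar p,\bar\lambda$, in this order, because
$\opA$ and $\opA^\star$ are invertible. Due to $\opB^\star=\opS^\star\opA^\star$,
these multipliers satisfy
\begin{equation}\label{eq:reduced}
 \sigma\bar u+\bar\lambda=-\opS^\star j'(\bar y)^\star\bar x,
 \qquad
 \sigma\bar w+\bar\xi
 =-\opS^\star j''(\bar y)(\bar\mu)^\star\bar x-\nabla_uG(\bar x,\bar u).
\end{equation}
Our task is to find one function $\bar w$ for which
\eqref{C:normal}--\eqref{C:signs} hold.

\begin{theorem}\label{thm:C}
Every local minimizer $(\bar x,\bar y,\bar u)$ of \eqref{eq:IOC} is C-stationary.
\end{theorem}

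\begin{proof}
Since $\psi_0$ is continuous, $\bar x$ is a local minimizer of
$G(\cdot,\psi_0(\cdot))$ on $\Xad$. We make it strict by adding $|x-\bar x|^2$ to
$F$, which preserves Assumption~\ref{ass} and changes neither $\psi_0$ nor
\eqref{eq:C}. Take the sequences from Lemma~\ref{lem:approx}.

\emph{The choice of $\bar w$.}
By Lemma~\ref{lem:lower}, both $u_k$ and $v_k$ tend to $\bar u$, and
$w_k:=(u_k-v_k)/t_k$ is bounded. Along a subsequence, $w_k\weakly\bar w$ in
$L^2(\Omega)$. Define the other multipliers by \eqref{C:mu}--\eqref{C:lambda}.
As $\opS$ is compact, $\opS w_k\to\opS\bar w=\bar\mu$. For each of the $C^1$-maps
$\Phi=j$ and $\Phi=j'$, we infer the norm convergence
\begin{equation}\label{eq:quotient}
 \frac{\Phi(\opS u_k)-\Phi(\opS v_k)}{t_k}
 =\int_0^1\Phi'\bigl(\opS v_k+s\,\opS(u_k-v_k)\bigr)\opS w_k\,\mathrm ds
 \;\to\;\Phi'(\bar y)\bar\mu.
\end{equation}
For $\Phi=j$, this gives $z_k\to\bar z$ and thus \eqref{C:normal}.

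\emph{The projection formula.}
By \eqref{eq:VI}, we have $u_k=P(q_k)$ and $v_k=P(\tilde q_k)$, where
\[
 \sigma q_k:=-\opS^\star j'(\opS u_k)^\star x_k-t_k\nabla_uG(x_k,u_k),
 \qquad
 \sigma\tilde q_k:=-\opS^\star j'(\opS v_k)^\star x_k.
\]
From \eqref{eq:reduced} and \eqref{eq:quotient} with $\Phi=j'$, we obtain
\[
 q_k,\tilde q_k\to q:=\bar u+\bar\lambda/\sigma,
 \qquad
 r_k:=(q_k-\tilde q_k)/t_k\to r:=\bar w+\bar\xi/\sigma
\]
strongly in $L^2(\Omega)$. In particular, $\bar u=P(q)$. Hence $\bar\lambda<0$
holds only where $q<u_a=\bar u$, and $\bar\lambda>0$ only where $q>u_b=\bar u$.
This proves \eqref{C:lower}.

\emph{The slopes.}
At almost every point of $\Omega$, the map $P$ acts as a primitive of
$\chi_{(u_a,u_b)}$. Therefore, pointwise,
\[
 w_k=\theta_kr_k
 \qquad\text{with}\qquad
 \theta_k:=\int_0^1\chi_{(u_a,u_b)}\bigl(\tilde q_k+s(q_k-\tilde q_k)\bigr)
 \,\mathrm ds\in[0,1].
\]
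Along a further subsequence, $\theta_k\to\theta$ weakly-$\star$ in
$L^\infty(\Omega)$ and $q_k,\tilde q_k\to q$ almost everywhere. Then
$\theta_k\to1$ pointwise where $u_a<q<u_b$, and $\theta_k\to0$ pointwise where
$q\notin[u_a,u_b]$. By dominated convergence,
\begin{equation}\label{eq:slopes}
 0\le\theta\le1,\qquad
 \theta=1\ \text{ on }\{u_a<\bar u<u_b\},\qquad
 \theta=0\ \text{ on }\{\bar\lambda\ne0\}.
\end{equation}
Since $r_k\to r$ strongly, we have $\theta_kr_k\weakly\theta r$. Consequently,
\begin{equation}\label{eq:split}
 \bar w=\theta r,\qquad\bar\xi=\sigma(1-\theta)r,
\end{equation}
and all three conditions in \eqref{C:signs} follow from \eqref{eq:slopes}.
\end{proof}

\begin{remark}
In \cite{MW}, convexity of $\Xad$ is not listed as a hypothesis, but the normal
cone is defined only for convex sets. For those, Theorem~\ref{thm:C} gives
exactly the assertion of \cite[Theorem~4.13]{MW}. It also covers every nonconvex
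compact set, where formula \eqref{eq:cone} would make the assertion false: for
$\Xad=\{0,1\}$, $j=0$, and $F(x,y,u)=x$, the local minimizer with $\bar x=1$
requires $\bar z=-1$.
\end{remark}

\section{From C-stationarity to M-stationarity}\label{sec:M}

Pointwise M-stationarity asks in addition that, wherever $\bar\lambda=0$ and a
bound is active, either $\bar\xi\bar w=0$ holds or both multipliers have a
prescribed sign, see \cite[Remark~4.14]{MW}. For a different problem class, it
was obtained in \cite{HW21}. In view of \eqref{eq:split}, it suffices to replace
$\theta$ by a characteristic function. This calls for a nonlinear variant of
Lyapunov's convexity theorem. We use the Baire category method known from
differential inclusions, see e.g.\ \cite{DS}. It relies on the fact that a
real-valued lower semicontinuous function on a nonempty compact metric space has
a point of continuity.

\begin{theorem}\label{thm:M}
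At every local minimizer of \eqref{eq:IOC}, system \eqref{eq:C} has a solution
with $\bar\xi\bar w=0$ on $\Omega$. In particular, the minimizer is M-stationary.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof and set
\[
 g:=-\sigma^{-1}\nabla_uG(\bar x,\bar u),\qquad
 \opK w:=\sigma^{-1}\opS^\star j''(\bar y)(\opS w)^\star\bar x,\qquad
 \opE w:=j'(\bar y)\opS w\in\R^n.
\]
The operator $\opK$ is compact, and it is positive semidefinite because
$\bar x\cdot j$ is convex. Let $\Theta\subset L^\infty(\Omega)$ be the set of all
functions satisfying \eqref{eq:slopes}. With the weak-$\star$ topology, it is
compact and metrizable.

\emph{The multipliers belonging to a slope.}
For $\eta\in\Theta$, consider the system
\[
 w_\eta=\eta\,r_\eta,\qquad r_\eta=g-\opK w_\eta.
\]
Each solution satisfies
$\|w_\eta\|^2\le\langle w_\eta,r_\eta\rangle\le\langle w_\eta,g\rangle$. The same
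estimate with $0$ in place of $g$ shows that $\opI+\eta\opK$ is injective, hence
invertible by the Fredholm alternative. Thus there is exactly one solution, and
$\|w_\eta\|\le\|g\|$. If $\eta_k\to\eta$ in $\Theta$, compactness of $\opK$ shows
that each weak accumulation point $w$ of $\{w_{\eta_k}\}$ solves
$w=\eta(g-\opK w)$. So $w_{\eta_k}\weakly w_\eta$ and $r_{\eta_k}\to r_\eta$. It
follows that
\[
 \Sigma:=\{\eta\in\Theta\,|\,\opE w_\eta=\opE\bar w\}
\]
is compact. It contains $\theta$ by \eqref{eq:reduced} and \eqref{eq:split}. For
$\eta\in\Sigma$, using $w_\eta$ in place of $\bar w$ in
\eqref{C:mu}--\eqref{C:lambda} leaves $\bar z$ and $\bar\lambda$ unchanged and,
by \eqref{eq:reduced}, turns $\bar\xi$ into $\sigma(1-\eta)r_\eta$. This is again
a solution of \eqref{eq:C}. It remains to find $\eta\in\Sigma$ with
$\eta(1-\eta)r_\eta=0$.

\emph{The choice of the slope.}
The $L^2$-norm is lower semicontinuous on $\Sigma$. Let $\eta$ be a point of
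continuity, so that every sequence tending to $\eta$ in $\Sigma$ converges
strongly in $L^2(\Omega)$. Suppose that $\eta(1-\eta)r_\eta\ne0$. Then
\[
 M:=\{2\delta\le\eta\le1-2\delta\}\cap\{r_\eta\ne0\}
\]
has positive measure for some $\delta>0$. Functions on $M$ are extended by zero.
With $\opT:=\opE(\opI+\eta\opK)^{-1}$, subtracting the systems for
$\zeta\in\Theta$ and $\eta$ gives
\begin{equation}\label{eq:resolvent}
 \opE w_\zeta-\opE w_\eta=\opT\bigl((\zeta-\eta)r_\zeta\bigr).
\end{equation}
The space $Z:=\opT(L^2(M))$ is finite-dimensional, and $r_\eta L^\infty(M)$ is
dense in $L^2(M)$. Hence $\opT(r_\eta L^\infty(M))=Z$, and there is a linear map
$\opH\colon Z\to L^\infty(M)$ with $\opT(r_\eta\opH c)=c$ for all $c\in Z$.

The functions
$s_k(\omega):=\delta\chi_M(\omega)\operatorname{sign}\sin(k\omega_1)$ tend to zero
weakly-$\star$ and have constant positive $L^2$-norm. On a small closed ball
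around $0\in Z$, we have $\|\opH c\|_{L^\infty}\le\delta$ and thus
$\eta+s_k+\opH c\in\Theta$. On this ball, the maps
\[
 \Gamma_k(c):=\opE w_{\eta+s_k+\opH c}-\opE w_\eta
\]
are continuous and, by \eqref{eq:resolvent}, take values in $Z$. Since
$\zeta\mapsto\opE w_\zeta$ is uniformly continuous on the compact set $\Theta$,
they converge uniformly to
\[
 \opE w_{\eta+\opH c}-\opE w_\eta=\opT(r_{\eta+\opH c}\,\opH c)=c+o(|c|).
\]
Therefore, for each small $\varepsilon>0$ and all sufficiently large $k$, the map
$c\mapsto c-\Gamma_k(c)$ sends $\{c\in Z\,|\,|c|\le\varepsilon\}$ into itself. By
Brouwer's fixed point theorem, $\Gamma_k$ has a zero there. Choosing zeros $c_k$
of least norm, we get $c_k\to0$. Then $\eta+s_k+\opH c_k$ belongs to $\Sigma$ and
tends to $\eta$ weakly-$\star$, but not strongly in $L^2(\Omega)$. This
contradicts the choice of $\eta$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:M} uses that there are only finitely many
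parameters and that Lebesgue measure has no atoms. Its conclusion cannot be
replaced by strong stationarity, which may fail at local minimizers, see
\cite[Section~3.2]{HW19}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BZZ}
Bai, X., Zeng, S., Zhang, J.:
Limiting stationarity of regularized gap-function reformulations for bilevel
optimization with unbounded multipliers.
arXiv:2607.17772 (2026)

\bibitem{CCMW}
Christof, C., Clason, C., Meyer, C., Walther, S.:
Optimal control of a non-smooth semilinear elliptic equation.
Math. Control Relat. Fields \textbf{8}, 247--276 (2018)

\bibitem{Danskin}
Danskin, J.M.:
The theory of max-min, with applications.
SIAM J. Appl. Math. \textbf{14}, 641--664 (1966)

\bibitem{DS}
De Lellis, C., Sz\'ekelyhidi Jr., L.:
The Euler equations as a differential inclusion.
Ann. of Math. \textbf{170}, 1417--1436 (2009)

\bibitem{DHMW}
Dempe, S., Harder, F., Mehlitz, P., Wachsmuth, G.:
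Solving inverse optimal control problems via value functions to global
optimality.
J. Global Optim. \textbf{74}, 297--325 (2019)

\bibitem{Harder}
Harder, F.:
On bilevel optimization problems in infinite-dimensional spaces.
Ph.D. thesis, BTU Cottbus-Senftenberg. doi:10.26127/BTUOpen-5375

\bibitem{HW19}
Harder, F., Wachsmuth, G.:
Optimality conditions for a class of inverse optimal control problems with
partial differential equations.
Optimization \textbf{68}, 615--643 (2019)

\bibitem{HW21}
Harder, F., Wachsmuth, G.:
M-stationarity for a class of MPCCs in Lebesgue spaces.
arXiv:2110.11693 (2021)

\bibitem{KKWN}
Kwon, J., Kwon, D., Wright, S., Nowak, R.:
On penalty methods for nonconvex bilevel optimization and first-order stochastic
approximation.
arXiv:2309.01753 (2023)

\bibitem{KMR}
Mefo Kue, F., Mehlitz, P., Raasch, T.:
A penalty-type method for relaxed inverse optimal control problems.
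arXiv:2608.12769 (2026)

\bibitem{MW}
Mehlitz, P., Wachsmuth, G.:
Bilevel optimal control: existence results and stationarity conditions.
arXiv:1906.08026 (2019)

\bibitem{SB}
Scellier, B., Bengio, Y.:
Equilibrium propagation: bridging the gap between energy-based models and
backpropagation.
Front. Comput. Neurosci. \textbf{11}, 24 (2017)

\bibitem{YW}
Yu, J., Wang, L.S.:
Inverse optimal control with convex features and box constraints.
arXiv:2610.00033 (2026)

\end{thebibliography}

\end{document}
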